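# The Critic Size Needed for PAC-Bayes Bounds with Implicit Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a posterior can only be sampled, the KL divergence in a PAC-Bayes bound is sometimes replaced by a variational estimate computed with a critic network. We determine, up to logarithmic factors, the best guarantee that such an estimate can give uniformly over posteriors. The setting is logistic regression on the unit ball of $\mathbb R^n$, with clipped cross-entropy, a standard normal prior and $m\le e^{cn}$ examples per task. If the critic class has metric entropy at most $H$ per task, with $H\ge n$, and the estimate is at most $K\ge1$, then the best possible bound on the generalisation gap is
$$\min\Big\{1,\ \sqrt{n/m},\ \sqrt{K/\min\{m,H/n\}}\Big\}.$$
The usual PAC-Bayes rate therefore needs a critic nearly as large as the training set. The lower-bound allows any architecture, exact expectations, global optimisation of the critic and sharing across any number of tasks. An explicit critic attains it. We also show that, in linear regression with $1\ll m\ll n$, the exact Bayesian posterior can have a constant gap while every critic class of entropy $o(mn)$ certifies a vanishing one.

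## 1 Introduction

PAC-Bayes bounds hold for all posteriors at once, so they can be minimised without losing their validity. To evaluate one, however, we need the Kullback-Leibler (KL) divergence between the posterior and the prior. This favours simple posteriors, such as normal distributions with diagonal covariance.

Nguyen, Do and Carneiro [1] proposed a way around this restriction in their meta-learning algorithm SImPa. Each task-specific posterior $q$ is implicit, meaning that a generator network produces its samples. The divergence from the prior $p$ is estimated by maximising
$$\mathbb E_q[\phi]-\ln\mathbb E_p[e^{\phi}]$$
over a second network $\phi$, which we call the *critic*. The critic is itself meta-learnt, and its value is substituted into the PAC-Bayes bound.

The PAC-Bayes theorem does not justify this substitution, because the estimate is a lower-bound of the divergence. Nor can one argue that the estimate is accurate. In the mini-ImageNet experiment of [1], a Lipschitz generator maps $[0,1]^{128}$ into a space of dimension 32,645, so its image has measure zero and the divergence is infinite. The useful question is therefore whether the estimate itself controls generalisation, and how large the critic must be for it to do so.

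We measure the size of a critic class by its metric entropy $H$. For networks of fixed depth with polynomially bounded weights, this is at most the number of weights times a logarithm. Our contributions are as follows.

(i) For every bounded loss and every prior, a critic parameterised by $2r$ pseudo-examples gives a valid PAC-Bayes bound with effective sample size $r\le m$ (Theorem 2).

(ii) Our main result is that no critic does substantially better. For clipped logistic regression in dimension $n$, with a standard normal prior and $m\le e^{cn}$, the effective sample size is $\min\{m,H/n\}$ up to logarithmic factors (Theorem 3 and Corollary 1). The lower-bound persists when the critic is shared across tasks and, for a single task, when the critic is given the training set for free (Theorem 4).

(iii) The failure of small critics already occurs for the exact posterior of Bayesian linear regression, when $1\ll m\ll n$ (Theorem 5).

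## 2 Related Work

The closest results are PAC-Bayes bounds with restricted variational divergences. Our estimate is the KL case of the $(f,\Gamma)$-divergence of Birrell et al. [4]. Viallard et al. [5] prove generalisation bounds with this divergence when the class contains a suitable function of the generalisation gap, and they instantiate them with Lipschitz functions. Amit et al. [6] use integral probability metrics in a similar way. These works give sufficient conditions. Theorem 2 is a version with finitely many parameters, obtained from two standard devices: a ghost sample [7] and the pooling of tasks in one exponential moment [8]. We know of no earlier lower-bound on the size of a class for which such a theorem can hold.

A second line of work studies neural estimators of divergences [9]. Sreekumar and Goldfeld [10] upper-bound their error under smoothness conditions. McAllester and Stratos [11] and Song and Ermon [12] identify limits caused by the number of Monte Carlo samples, whereas our limit remains with exact expectations. Arora et al. [13] fool a small discriminator with a finite sample from the target distribution. A posterior built that way from the prior is independent of the data and does not overfit. We need a posterior that fools the critic while overfitting as much as possible. Moitra et al. [14] show that overfitting can be hidden from efficient tests under cryptographic assumptions. Our results are unconditional and concern size rather than running time.

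Our proof is also connected to lower-bounds on memorisation. Bubeck and Sellke [15] combine isoperimetry with a union bound over a net to show that smooth interpolation needs about $mn$ parameters. We borrow that strategy, although our critics need not be smooth in their input. Brown et al. [16] and Feldman et al. [17] lower-bound the information that an accurate learner retains about its data. The ratio of entropy to dimension also appears in [18], which bounds the information in a message formed from Gaussian measurements, with an additive term of the order of the dimension. Such a term would be too large here, since a divergence of order $n$ already accounts for the largest possible gap. Finally, we use the blowing-up and change-of-measure method of [19], Riesz products [20], and periodic perturbations of a Gaussian in the spirit of [21].

## 3 Background

### 3.1 Tasks and posteriors

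There are $T\ge1$ tasks. Task $t$ has a distribution $\mathcal D_t$ over examples $z=(x,y)$ and a dataset $S_t$ of $m$ i.i.d. examples. The datasets are independent. A model $w\in\mathbb R^n$ incurs a loss $\ell(z;w)\in[0,1]$. For posteriors $\mathbf q=(q_1,\dots,q_T)$, the generalisation gap is
$$\operatorname{gap}(\mathbf q)=\frac1T\sum_{t=1}^T\mathbb E_{w\sim q_t}\Big[\mathbb E_{z\sim\mathcal D_t}\ell(z;w)-\frac1m\sum_{z\in S_t}\ell(z;w)\Big].$$
We write $|\cdot|$ for the Euclidean or Frobenius norm.

**Definition (logistic setting).** The inputs satisfy $|x|\le1$, the labels are $\pm1$, the prior is $p=\mathcal N(0,I_n)$, and
$$\ell(z;w)=l(y\langle w,x\rangle),\qquad l(u)=\min\{1,\ln(1+e^{-u})\}.$$

These are the prior and the clipped cross-entropy of [1], applied to a linear base model.

### 3.2 PAC-Bayes upper-bound

**Theorem 1** ([2], [3]). *Let $T=1$ and $m\ge8$. With probability at least $1-\varepsilon$, every posterior $q$ satisfies*
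$$\operatorname{gap}(q)\le\sqrt{\frac{\mathrm{KL}[q\|p]+\ln(2\sqrt m/\varepsilon)}{2m}}.$$

SImPa adapts to each task by minimising the empirical loss plus a term of this form, with the divergence estimated by the critic.

### 3.3 Critics and their size

For a measurable function $\phi$, let
$$J(\phi;q)=\mathbb E_q[\phi]-\ln\mathbb E_p[e^\phi].$$
We set $J=-\infty$ unless both expectations are finite. A critic for $T$ tasks is a tuple $(\phi_1,\dots,\phi_T)$. A class $\Phi$ of critics gives the estimate
$$\mathrm{KL}_\Phi(\mathbf q)=\max\Big\{0,\ \sup_{\phi\in\Phi}\frac1T\sum_{t=1}^TJ(\phi_t;q_t)\Big\}.$$
By the Donsker–Varadhan inequality [1, Lemma 1], this is at most the average of $\mathrm{KL}[q_t\|p]$. The class is fixed before the datasets are drawn, but the maximising critic may depend on all the posteriors.

**Definition (size).** Let $V(w)=1+|w|^2/n$. The class $\Phi$ has *size at most $H$* if there is a set of at most $e^{TH}$ tuples, called a net, such that every $\phi\in\Phi$ has a net element $\phi'$ with $|\phi_t-\phi'_t|\le V$ pointwise for all $t$.

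**Remark 1.** Suppose the critic has $s_0$ weights shared across tasks and $s_1$ task-specific weights, all in $[-B,B]$, and that
$$|\phi_\omega(w)-\phi_{\omega'}(w)|\le\Lambda(1+|w|)\|\omega-\omega'\|_\infty.$$
Since $1+|w|\le nV(w)$ for $n\ge2$, rounding the weights shows that the size is at most
$$(s_1+s_0/T)\ln(1+B\Lambda n).$$
For ReLU networks of fixed depth, $\Lambda$ is polynomial in $B$ and the number of weights.

## 4 Methodology

### 4.1 A PAC-Bayes bound with an estimated divergence

Let $\Phi_r$ consist of the critics
$$\phi_t(w)=\tau\sum_{j=1}^r\big[\ell(z'_{tj};w)-\ell(z_{tj};w)\big],$$
whose parameters are $\tau\in[0,1]$ and the pseudo-examples $z_{tj},z'_{tj}$.

**Theorem 2.** *Fix any loss in $[0,1]$, any prior, any tasks and an integer $1\le r\le m$. With probability at least $1-\varepsilon$, every $\mathbf q$ satisfies*
$$\operatorname{gap}(\mathbf q)\le\sqrt{\frac2r\Big(\mathrm{KL}_{\Phi_r}(\mathbf q)+\frac{\ln(2/\varepsilon)}T\Big)}.$$
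*In the logistic setting with $n\ge25$, the class $\Phi_r$ has size at most $3rn\ln(mn)$.*

The proof is in Supplemental Material A.

**Remark 2.** The bound can be informative when the true divergence is infinite. For $T=1$, if the expected losses of $q$ and $q'$ differ by at most $\zeta$ on every example, then $\mathrm{KL}_{\Phi_r}(q)\le\mathrm{KL}[q'\|p]+2r\zeta$. The bound also holds simultaneously for every value of a meta-parameter. For validation sets of equal size, it can therefore replace the within-task step in the proof of [1, Theorem 2].

### 4.2 A lower-bound for every critic

Define
$$m_H=\min\Big\{m,\frac Hn\Big\},\qquad \rho=\min\Big\{1,\sqrt{\frac nm},\sqrt{\frac K{m_H}}\Big\}.$$

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds in the logistic setting. Let $2\le m\le e^{cn}$, $H\ge n$, $K\ge1$ and $T\ge1$. Let every task have inputs uniform on the unit sphere and label $+1$. There is a learning rule $S_t\mapsto q_t$, depending only on $m,n,H,K$, such that for every class $\Phi$ of size at most $H$, with probability at least $0.9$,*
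$$\mathrm{KL}_\Phi(\mathbf q)\le K\qquad\text{and}\qquad\operatorname{gap}(\mathbf q)\ge\frac{c\,\rho}{(\ln m)^{3/2}}.$$

*Proof sketch.* For inputs $X=(x_1,\dots,x_m)$, consider
$$q_X(dw)\ \propto\ \prod_{i=1}^m\big(1+\gamma\sin(a\langle w,x_i\rangle)\big)\,p(dw),\qquad a\asymp\sqrt{\ln m},\quad\gamma=\rho/a.$$
(i) At this frequency the factors barely interact, even when $m\gg n$. Each factor lowers the loss on its own example by order $\gamma/a^2$.

(ii) Moving a typical $X$ to an arbitrary $X'$ changes the expected log-density by only $O(\rho^2|X-X'|^2+1)$. This holds even if all the points move in the same direction.

(iii) A fixed critic has a small value on at least half of all datasets. By isoperimetry, for each of the $e^H$ critics in the net, $X$ is within squared distance $O(H/n)$ of such a dataset. Step (ii) then bounds the estimate by $O(\rho^2m_H+1)$.

The full proof is in Supplemental Material B. ∎

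Let $\Gamma$ be the infimum of the numbers $g$ for which some class $\Phi$ of size at most $H$ has the following property: for all tasks, with probability at least $1/2$, every $\mathbf q$ with $\mathrm{KL}_\Phi(\mathbf q)\le K$ has $\operatorname{gap}(\mathbf q)\le g$. Thus $\Gamma$ is the best guarantee, of any functional form, that follows from the estimate.

**Corollary 1 (optimal guarantee).** *In the setting and parameter range of Theorem 3, there is an absolute constant $C$ such that*
$$\frac{c\,\rho}{(\ln m)^{3/2}}\ \le\ \Gamma\ \le\ C\sqrt{\ln(mn)}\;\rho.$$

**Corollary 2 (necessary size).** *In the same setting and range, suppose that a class of size at most $H$ guarantees, for all tasks and with probability at least $1/2$,*
$$\operatorname{gap}(\mathbf q)\le M\sqrt{\frac{\mathrm{KL}_\Phi(\mathbf q)+K}{m}}\quad\text{for all }\mathbf q.$$
*Put $c'=c^2/3$. If $M^2K\ln^3m\le c'\min\{m,n\}$, then*
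$$H\ \ge\ \frac{c'\,mn}{M^2\ln^3m}.$$

For example, fix $\varepsilon\le1/2$ and let $\ln^4m\ll\min\{m,n\}$. Then Theorem 1 can survive the substitution of $\mathrm{KL}_\Phi$ only if $H=\Omega(mn/\ln^3m)$.

**Remark 3.** The proof of Theorem 3 also covers the zero-one loss $l(u)=\mathbf 1\{u\le0\}$, with $\ln m$ in place of $(\ln m)^{3/2}$. For that loss, our posterior has true risk $1/2$, and no posterior has less. Whenever the substituted risk bound is false for our posterior, it is therefore also false for every posterior with a smaller bound, including any global minimiser.

### 4.3 Critics that read the training set

One might try to avoid the lower-bound by giving the training set to the critic as an input, so that it need not be stored in the weights. This does not restore a bound for all posteriors.

**Theorem 4.** *Take the setting and parameter range of Theorem 3, with $T=1$. For each dataset $S$, let $\Phi_S$ be a class of size at most $H$, whose net depends measurably on $S$. There is a task for which, with probability at least $0.9$, some posterior $q$ satisfies*
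$$\mathrm{KL}_{\Phi_S}(q)\le K\qquad\text{and}\qquad\operatorname{gap}(q)\ge\frac{c\,\rho}{(\ln m)^{3/2}}.$$

Here the posterior depends on the task distribution, as Theorem 1 permits. Some dependence beyond $S$ is needed, since for a fixed learning rule $\Phi_S$ could contain the exact log-density ratio.

## 5 A Regression Example and Discussion

### 5.1 Regression

The posterior in Theorem 3 is designed to be hard to detect. When the dimension is much larger than the sample size, a familiar posterior behaves in the same way, with no logarithmic loss.

**Theorem 5.** *Let $T=1$ and $n\ge\max\{100,4m+2\}$. Let $x\sim\mathcal N(0,I_n/n)$, $y=0$, $p=\mathcal N(0,I_n)$ and $\ell(z;w)=\min\{1,(\langle w,x\rangle-y)^2\}$. For the input matrix $X\in\mathbb R^{m\times n}$, let*
$$q_X=\mathcal N\big(0,(I+12X^\top X)^{-1}\big)$$
*be the Bayesian posterior for a Gaussian likelihood of variance $1/12$. Then $\operatorname{gap}(q_X)\ge1/4$ almost surely. For every class $\Phi$ of size at most $H$, with probability at least $1-\delta$,*
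$$\mathrm{KL}_\Phi(q_X)\le11+\frac{100\,(H+\ln(1/\delta))+2m^2}{n}.$$

The proof is in Supplemental Material C. If $m\to\infty$, $m=o(n)$ and $H=o(mn)$, then the estimate is $o(m)$. Substituting it into Theorem 1 certifies a vanishing gap, although the gap is at least $1/4$.

### 5.2 Discussion

The rate $\rho$ does not depend on $T$. By Remark 1, shared critic weights count only through $s_0/T$. Meta-learning a critic may speed up its optimisation, but it cannot substantially reduce the capacity needed per task. For a linear base model, a critic with fixed hidden widths has $O(n)$ weights. If these are polynomially bounded, its effective sample size stays polylogarithmic as $m$ grows.

The results have several limits. They concern guarantees for all posteriors, and do not show that the particular generators trained in [1] overfit. In those few-shot experiments $m$ is small, so the size requirement is mild. The translation from size to a number of weights needs the assumptions of Remark 1. Theorem 2 uses exact expectations and the supremum over $\Phi_r$, so a numerical certificate would also have to control sampling and optimisation errors. Finally, we have not determined the exact logarithmic factors.

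## 6 Conclusion

A critic can stand in for the KL divergence in a PAC-Bayes bound, even when the divergence is infinite. Its size then limits how many examples the bound can use. For clipped logistic regression with a standard normal prior, each example costs about $n$ nats of critic capacity, and a critic built from pseudo-examples is optimal up to logarithmic factors.

## Supplemental Material A: Proof of the upper-bound and the corollaries

### A.1 Proof of Theorem 2

For each task, draw $z_{t1},\dots,z_{tr}$ from $S_t$ without replacement, and draw fresh examples $z'_{t1},\dots,z'_{tr}$ from $\mathcal D_t$. Put $N=rT$ and
$$\Delta(w_1,\dots,w_T)=\frac1N\sum_{t,j}\big[\ell(z'_{tj};w_t)-\ell(z_{tj};w_t)\big].$$
Unconditionally, the $2N$ examples are independent, and $\Delta$ has mean zero for fixed models. Hoeffding's lemma gives $\mathbb Ee^{\lambda\Delta}\le e^{\lambda^2/(4N)}$. With an independent $g\sim\mathcal N(0,1)$,
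$$\mathbb Ee^{N\Delta^2/2}=\mathbb Ee^{\sqrt Ng\Delta}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
Let $Y=\mathbb E\big[\mathbb E_{p^{\otimes T}}e^{N\Delta^2/2}\,\big|\,S_1,\dots,S_T\big]$. By Markov's inequality, $Y\le2/\varepsilon$ with probability at least $1-\varepsilon$. Fix such datasets, any $\mathbf q$ and any $\tau\in[0,1]$.

The sampled examples define a critic in $\Phi_r$ with
$$\sum_t\phi_t(w_t)=\tau N\Delta\le N\tau^2/2+N\Delta^2/2.$$
By the definition of the estimate,
$$\tau N\,\mathbb E_{q_1\otimes\cdots\otimes q_T}\Delta\le T\,\mathrm{KL}_{\Phi_r}(\mathbf q)+\frac{N\tau^2}2+\ln\mathbb E_{p^{\otimes T}}e^{N\Delta^2/2}.$$
Averaging over the sampled examples and applying Jensen's inequality gives
$$\tau N\operatorname{gap}(\mathbf q)-N\tau^2/2\le T\,\mathrm{KL}_{\Phi_r}(\mathbf q)+\ln(2/\varepsilon).$$
If the gap is positive, taking $\tau=\operatorname{gap}(\mathbf q)$ proves the bound.

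For the size, note that $l$ is 1-Lipschitz. Round each vector $yx$ to a net of the unit ball of radius $1/(2r\sqrt n)$, which needs at most $(5r\sqrt n)^n$ points. Round $\tau$ to a multiple of $1/r$. Each $\phi_t$ changes by at most $|w|/\sqrt n+1/2\le V(w)$. The size is thus at most $2rn\ln(5r\sqrt n)+\ln(r+1)\le3rn\ln(mn)$. ∎

### A.2 Proof of Corollary 1

The lower-bound follows from Theorem 3, since events of probabilities $0.9$ and $1/2$ intersect. For the upper-bound we treat the three terms of $\rho$ separately.

First, $\Gamma\le1$.

Second, the functions $v\mapsto l(\langle w,v\rangle)$ are a fixed monotone function composed with an $n$-dimensional linear space. They form a VC-subgraph class of index $O(n)$, so their expected uniform deviation is $O(\sqrt{n/m})$ [22, Sections 2.6 and 2.14]. Averaging over tasks and applying Markov's inequality gives $\Gamma=O(\sqrt{n/m})$.

Third, if $H\ge3n\ln(mn)$, apply Theorem 2 with
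$$r=\min\Big\{m,\Big\lfloor\frac H{3n\ln(mn)}\Big\rfloor\Big\}\ge\frac{m_H}{6\ln(mn)}.$$
This gives $\Gamma=O(\sqrt{K\ln(mn)/m_H})$. For smaller $H$, the same bound follows from $\Gamma\le1$. ∎

### A.3 Proof of Corollary 2

Theorem 3 and the assumed bound give $c\rho/(\ln m)^{3/2}\le M\sqrt{2K/m}$. Hence
$$\rho^2\le\frac{2M^2K\ln^3m}{c^2m}\le\frac23\min\Big\{1,\frac nm\Big\}.$$
It follows that $\rho^2=K/m_H$, and so $H/n\ge m_H\ge c^2m/(2M^2\ln^3m)$. ∎

## Supplemental Material B: Proof of the lower-bounds

We first show that the factors of the posterior barely interact. We then derive overfitting and stability, and finally apply isoperimetry. Lemmas 4–7 are proved in Supplemental Material D.

### B.1 Parameters and notation

Let $g\sim\mathcal N(0,1)$, $l_0=\mathbb E\,l(g)$ and $\beta=-\mathbb E[l(g)\sin(ag)]$. Let $A$ be a large absolute constant. By Lemma 7, we can choose $a$ with
$$A\ln m\le a^2\le2A\ln m,\qquad\beta\ge1/(5a^2).$$
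Put $\gamma=\rho/a$ and $\eta=e^{-a^2/40}$. For $A$ large enough and $c\le1/(1600A)$,
$$800\le a^2\le\frac n{800},\quad\gamma\le\frac12,\quad m\gamma^2\le\frac n{800},\quad11m^3\eta\le\frac1{100},\quad\eta\le\frac{\gamma\beta}8.\tag{1}$$
The third inequality uses $m\rho^2\le n$. The last uses $\rho\ge m^{-1/2}$ and $\eta\le m^{-A/80}e^{-a^2/80}$.

For a unit vector $x$, let $h_x(w)=\sin(a\langle w,x\rangle)$. For a tuple $X$ of unit vectors, define
$$b_i=1+\gamma h_{x_i},\qquad R_X=\prod_ib_i,\qquad\widetilde R_X=R_X-1-\gamma\sum_ih_{x_i}.$$
The subscript $-i$ means that $x_i$ is omitted from $X$. Let $Z=\mathbb E_pR_X$ and $q_X=(R_X/Z)\,p$.

### B.2 The factors barely interact

**Lemma 1.** *Let $X$ consist of $k\le m$ independent uniform unit vectors. For every fixed function $F$ with $|F|\le2$, each of the quantities*
$$\big|\mathbb E_p[(R_X-1)F]\big|,\qquad\sup_{|\xi|\le a}\big|\mathbb E_p[\widetilde R_X\,e^{\mathrm i\langle\xi,w\rangle}]\big|$$
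*exceeds $\eta$ with probability at most $2m^2\eta^2$.*

*Proof.* By Markov's inequality, it suffices to bound both second moments by $2m^2\eta^4=2m^2e^{-a^2/10}$.

Let $\Omega(s)=\mathbb E_x\cos(s\langle e_1,x\rangle)$ for a uniform unit vector $x$. Define
$$\mathcal C(w,w')=\mathbb E_x[h_x(w)h_x(w')]=\tfrac12\big[\Omega(a|w-w'|)-\Omega(a|w+w'|)\big].$$
Since $\mathbb E_xh_x(w)=0$, expanding the products gives
$$\mathbb E_X[(R_X(w)-1)(R_X(w')-1)]=\sum_{j\ge1}\binom kj(\gamma^2\mathcal C)^j.\tag{2}$$
The same formula holds for $\widetilde R_X$, with the sum starting at $j=2$. Both sums are always at most $e^{m\gamma^2}\le e^{n/800}$ in absolute value. If $m|\mathcal C|\le1$, they are at most $2m|\mathcal C|$ and $m^2\mathcal C^2$, respectively.

Let $w,w'$ be jointly Gaussian, each with law $p$, with cross-covariance $\alpha I$, where $\alpha\in\{0,4/5\}$. Then $|w\pm w'|^2$ has law $2(1\pm\alpha)\chi_n^2$. Each tail of $\chi^2_n$ outside $[0.9n,2n]$ has probability at most $e^{-n/400}$. Outside an event of probability $4e^{-n/400}$, therefore,
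$$1.8(1-\alpha)n\le|w\pm w'|^2\le8n.$$
In that case $a|w\pm w'|\le n/10$, and Lemma 6 gives $|\mathcal C|\le e^{-0.9(1-\alpha)a^2}\le1/m$. The exceptional event contributes at most $4e^{-n/800}\le4e^{-a^2}$ to the expected absolute value of either sum.

For the first quantity, take $\alpha=0$ in (2). Its second moment is at most
$$4\big(2me^{-0.9a^2}+4e^{-a^2}\big)\le2m^2e^{-a^2/10}.$$

For the second, take $\alpha=4/5$ and define
$$\mathcal Uf(w)=\mathbb E_{v\sim p}f(\sqrt\alpha\,w+\sqrt{1-\alpha}\,v).$$
This operator is self-adjoint on $L^2(p)$, and $\|\mathcal Uf\|_2^2=\mathbb E[f(w)f(w')]$ for real $f$. It maps $e^{\mathrm i\langle\xi,w\rangle/\sqrt\alpha}$ to $e^{-|\xi|^2/8}e^{\mathrm i\langle\xi,w\rangle}$. By Cauchy–Schwarz,
$$\sup_{|\xi|\le a}\big|\mathbb E_p[\widetilde R_Xe^{\mathrm i\langle\xi,w\rangle}]\big|^2\le e^{a^2/4}\|\mathcal U\widetilde R_X\|_2^2.$$
The expectation of the right-hand side is at most
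$$e^{a^2/4}\big(m^2e^{-0.36a^2}+4e^{-a^2}\big)\le2m^2e^{-a^2/10}.\qquad∎$$

Let $L(w)=\mathbb E_x\,l(\langle w,x\rangle)$ be the true loss, so that $\mathbb E_pL=l_0$. Call $X=(x_1,\dots,x_m)$ *good* if the following hold:

- **(G1)** $|\langle x_i,x_j\rangle|\le1/2$ for all $i\ne j$.
- **(G2)** $|Z-1|\le\eta$ and $|\mathbb E_p[(R_X-1)L]|\le\eta$.
- **(G3)** $|\mathbb E_p[(R_{-i}-1)\,b_i\,l(\sigma\langle w,x_i\rangle)]|\le\eta$ for all $i$ and $\sigma=\pm1$.
- **(G4)** $|\mathbb E_p[\widetilde R_{-i}\,e^{\mathrm i\langle\xi,w\rangle}]|\le\eta$ for all $i$ and all $|\xi|\le a$.

Condition (G1) fails with probability at most $m^2e^{-n/8}\le m^2\eta^2$, by the usual bound on spherical caps. Lemma 1 applies to the other $3m+2$ conditions, after conditioning on $x_i$ in (G3). By (1), $X$ is good with probability at least $0.99$.

### B.3 Overfitting and stability

**Lemma 2.** *If $X$ is good, then for all $i$ and $\sigma=\pm1$,*
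$$\big|Z\,\mathbb E_{q_X}l(\sigma\langle w,x_i\rangle)-(l_0-\sigma\gamma\beta)\big|\le\eta.$$
*Moreover, $\operatorname{gap}(q_X)\ge\gamma\beta/2$.*

*Proof.* Under $p$, the variable $\langle w,x_i\rangle$ is standard normal. Hence $\mathbb E_p[b_i\,l(\sigma\langle w,x_i\rangle)]=l_0-\sigma\gamma\beta$, and (G3) gives the first claim. By (G2), $Z\,\mathbb E_{q_X}L\ge l_0-\eta$. The gap is therefore at least $(\gamma\beta-2\eta)/Z\ge\gamma\beta/2$. ∎

In the next lemma, only $X$ has to be good. This matters because isoperimetry gives no control over $X'$ other than its distance from $X$.

**Lemma 3.** *If $X$ is good, then for every $m$-tuple $X'$ of unit vectors,*
$$\mathbb E_{q_X}\ln\frac{R_X}{ZR_{X'}}\le3\rho^2|X-X'|^2+1.$$
*Moreover, $\mathbb E_{q_X}|w|^2\le2n$.*

*Proof.* Fix $i$. Put $d_i=|x_i-x_i'|$, $b_i'=1+\gamma h_{x'_i}$ and $F_i(x)=\mathbb E_p[R_{-i}h_x]$. For positive $b,b'$ we have $b\ln(b/b')\le(b-b')+(b-b')^2/b'$. Since $b_i'\ge1/2$,
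$$Z\,\mathbb E_{q_X}\ln\frac{b_i}{b_i'}\le\gamma\big(F_i(x_i)-F_i(x_i')\big)+2\gamma^2\,\mathbb E_p\big[R_{-i}(h_{x_i}-h_{x_i'})^2\big].\tag{3}$$

*The first term.* Let $d(x,v)=\min\{|x-v|,|x+v|\}$, which satisfies the triangle inequality. For unit vectors $x,v$,
$$|\mathbb E_p[h_xh_v]|=\tfrac12\big|e^{-a^2|x-v|^2/2}-e^{-a^2|x+v|^2/2}\big|\le\tfrac12e^{-a^2d(x,v)^2/2}.$$
Since $\mathbb E_ph_x=0$, (G4) shows that $F_i(x)$ is within $\eta$ of $\gamma\sum_{j\ne i}\mathbb E_p[h_xh_{x_j}]$.

By (G1), the points of $X$ are at mutual $d$-distance at least 1. So at most one $j\ne i$ has $d(x,x_j)<1/2$, and there is none if $|x-x_i|\le1/2$. The other terms sum to at most $me^{-a^2/8}\le\eta$ in absolute value. For every unit $x$, therefore,
$$|F_i(x)|\le2\eta+\frac\gamma2\mathbf 1\{|x-x_i|>1/2\}\le2\eta+2\gamma|x-x_i|^2.\tag{4}$$
The first term in (3) is thus at most $2\eta+2\gamma^2d_i^2$.

*The second term.* With $\xi=a(x_i-x_i')$,
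$$(h_{x_i}-h_{x_i'})^2\le2-2\cos\langle\xi,w\rangle.$$
Suppose $d_i\le1$, and expand $R_{-i}=1+\gamma\sum_{j\ne i}h_{x_j}+\widetilde R_{-i}$ against the right-hand side. The constant contributes $2-2e^{-|\xi|^2/2}\le a^2d_i^2$. The sines contribute zero, because they are odd in $w$. The remainder contributes at most $4\eta$, by (G4) at $0$ and at $\xi$. Hence
$$\mathbb E_p[R_{-i}(h_{x_i}-h_{x_i'})^2]\le a^2d_i^2+4\eta.$$
This also holds when $d_i>1$, since the left-hand side is at most $4\mathbb E_pR_{-i}\le4+4\eta$.

Substituting into (3), and using $a\ge2$ and $Z\ge5/6$, gives
$$\mathbb E_{q_X}\ln(b_i/b_i')\le3\gamma^2a^2d_i^2+5\eta.$$
Sum over $i$ and add $-\ln Z\le2\eta$. Since $\gamma a=\rho$ and $7m\eta\le1$, the first claim follows.

*The second moment.* By (4),
$$Z\,\mathbb E_{q_X}h_{x_i}=F_i(x_i)+\gamma\,\mathbb E_p[R_{-i}h_{x_i}^2]\le\gamma+3\eta.$$
As $\ln b_i\le\gamma h_{x_i}$, we get $\mathrm{KL}[q_X\|p]\le2m\gamma^2+1\le n/400+1$. The Donsker–Varadhan inequality for $|w|^2/4$ then gives
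$$\mathbb E_{q_X}|w|^2\le n/100+4+2n\ln2\le2n.\qquad∎$$

### B.4 Proof of Theorem 3

Let $X_t$ be the inputs of task $t$. Put $q_t^\circ=q_{X_t}$ if $X_t$ is good, and $q_t^\circ=p$ otherwise. The prior has gap exactly zero, because its expected loss is $l_0$ at every unit vector. By Markov's inequality, at least half of the tasks are good with probability at least $0.98$. In that case Lemma 2 gives
$$\operatorname{gap}(\mathbf q^\circ)\ge\gamma\beta/4.$$

We next bound the estimate. Discard the net elements $\phi'$ for which some $\mathbb E_pe^{\phi'_t/2}$ is infinite. By Lemma 4, they do not approximate any critic with a finite value.

Apply Lemma 5 to the remaining tuples $\phi'/2$, with $\delta=0.01$. Here $\mathbb E_XR_X(w)=1$, so $\bar p=p$. Lemma 3 supplies $\kappa=3\rho^2$ and $\kappa_0=1$. The squared diameter is $4m$, and $H\ge n$, so $U\le4m_H$. With probability at least $0.99$, all these tuples satisfy
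$$\frac1T\sum_{t\text{ good}}J(\phi'_t/2;q_t^\circ)\le1+\ln4+12\rho^2m_H\le2.4+12K.$$
For the other tasks, $J(\phi_t;p)\le0$ by Jensen's inequality. Lemma 4, applied to the good tasks, now gives
$$\mathrm{KL}_\Phi(\mathbf q^\circ)\le2(2.4+12K)+5.1\le34K.$$

Finally, let $q_t=\frac{33}{34}p+\frac1{34}q_t^\circ$. Both $J$ and the gap are affine in the posterior. With probability at least $0.97$, therefore,
$$\mathrm{KL}_\Phi(\mathbf q)\le K,\qquad\operatorname{gap}(\mathbf q)\ge\frac{\gamma\beta}{136}\ge\frac{\rho}{680a^3}.$$
Since $a^2\le2A\ln m$, the theorem follows for small enough $c$. For the zero-one loss, Lemma 7 gives $\beta\ge1/(3a)$, which yields the rate stated in Remark 3. ∎

### B.5 Proof of Theorem 4

Draw $2m$ independent uniform unit vectors. Let the task be uniform on them, with label $+1$. The dataset is obtained by drawing $m$ indices, so at least $m$ indices are unused. Call the first $m$ unused indices *hidden*.

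Condition on the drawn indices and on the $m$ non-hidden vectors. This fixes $S$ and $\Phi_S$. Let $X$ consist of the negatives of the hidden vectors, which are still independent and uniform.

By Lemma 1 and (1), with probability at least $0.98$, the tuple $X$ is good and every non-hidden vector $v$ satisfies
$$|Z\,\mathbb E_{q_X}l(\langle w,v\rangle)-l_0|\le\eta.$$
For a hidden vector $v$, the first claim of Lemma 2 with $\sigma=-1$ gives
$$Z\,\mathbb E_{q_X}l(\langle w,v\rangle)\ge l_0+\gamma\beta-\eta.$$
The hidden vectors carry half of the task distribution and none of the dataset. So the gap of $q_X$ is at least $(\gamma\beta/2-2\eta)/Z\ge\gamma\beta/5$.

As in B.4, $\mathrm{KL}_{\Phi_S}(q_X)\le34K$ with probability at least $0.99$, and we mix $q_X$ with $p$ in the same proportions. After decreasing $c$ if necessary, both conclusions hold with probability at least $0.97$ over the vectors and the indices. Some fixed choice of the vectors therefore has this success probability over the indices. ∎

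## Supplemental Material C: Proof of Theorem 5

Put $\kappa=12$, $N_X=I+\kappa X^\top X$ and $\Sigma_X=N_X^{-1}$. Almost surely, $X$ has rank $m$.

### C.1 The gap

Since $X\Sigma_XX^\top\preceq I/\kappa$, the empirical loss is at most $1/12$.

The projection of $w\sim q_X$ onto $\ker X$ is standard normal in dimension $k=n-m\ge3n/4\ge75$. For a fresh input, $\langle w,x\rangle^2$ has the law of $g^2|w|^2/n$, with $g\sim\mathcal N(0,1)$ independent of $w$. The true loss is therefore at least
$$\tfrac34\,\mathbb E\min\{1,g^2\}\;\mathbb E\min\{1,\chi_k^2/k\}\ \ge\ \tfrac34\cdot0.51\cdot\Big(1-\tfrac12\sqrt{2/75}\Big)\ >\ \tfrac13.$$
Here we used $\mathbb E\min\{1,Y\}=1-\frac12\mathbb E|Y-1|$ when $\mathbb EY=1$. The gap is thus at least $1/4$.

### C.2 Stability

We claim that, for all matrices $X,B$,
$$\mathrm{KL}[q_X\|q_B]\le\kappa|X-B|^2.\tag{5}$$
Up to a term independent of $B$, the left-hand side is $\frac12\operatorname{tr}(N_B\Sigma_X)-\frac12\ln\det N_B$. Its second derivative in a direction $E$ is
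$$\kappa\operatorname{tr}(E\Sigma_XE^\top)-\kappa|EN_B^{-1/2}|^2+\frac{\kappa^2}2\big|N_B^{-1/2}(E^\top B+B^\top E)N_B^{-1/2}\big|^2.$$
Since $\|BN_B^{-1/2}\|_{\mathrm{op}}\le\kappa^{-1/2}$, the last term is at most $2\kappa|EN_B^{-1/2}|^2$. The whole expression is therefore at most $2\kappa|E|^2$. The divergence and its gradient vanish at $B=X$, so Taylor's theorem gives (5).

### C.3 The averaged posterior

Let $\bar p=\mathbb E_Xq_X$. We claim that
$$\mathbb E_p(d\bar p/dp)^2\le e^{m^2/n}.\tag{6}$$
For independent input matrices $X,X'$, a Gaussian integral gives
$$\mathbb E_p\Big[\frac{dq_X}{dp}\frac{dq_{X'}}{dp}\Big]=\det\big(I-(I-\Sigma_X)(I-\Sigma_{X'})\big)^{-1/2}.$$
Let $\Pi,\Pi'$ be the projections onto the two row spaces. Then $0\preceq I-\Sigma_X\preceq\Pi$, and likewise for $X'$. On matrices between $0$ and $I$, the function $\det(I-BB')=\det(I-B^{1/2}B'B^{1/2})$ is symmetric and decreasing in each argument. The integral is therefore at most $W^{-1/2}$, where
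$$W=\det(I-\Pi\Pi')=\frac{\det(X'(I-\Pi)X'^\top)}{\det(X'X'^\top)}.$$

Condition on $\Pi$. By rotation invariance, $\Pi'$ is independent of $X'X'^\top$, so $W$ is independent of the denominator. The numerator and denominator are Wishart determinants with $n-m$ and $n$ degrees of freedom. Up to a common scale, such a determinant with $k$ degrees of freedom is a product of independent $\chi^2_{k-i+1}$ variables, for $i=1,\dots,m$. Since $\mathbb E[1/\chi_j^2]=1/(j-2)$,
$$\mathbb E\,W^{-1}=\prod_{i=1}^m\frac{n-i-1}{n-m-i-1}\le\Big(1+\frac m{n-2m-1}\Big)^m\le e^{2m^2/n}.$$
Jensen's inequality now gives (6).

### C.4 The estimate

Keep only the net elements $\phi'$ with $\mathbb E_pe^{\phi'/2}<\infty$, as in B.4. By Cauchy–Schwarz and (6),
$$2\ln\mathbb E_{\bar p}e^{\phi'/4}\le\ln\mathbb E_pe^{\phi'/2}+m^2/n.$$
Apply Lemma 5 to the functions $\phi'/4$, with $R_X=dq_X/dp$. By (5), its hypothesis holds for all $X$ with $\kappa_0=0$. With probability at least $1-\delta$, all these net elements satisfy
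$$J(\phi'/2;q_X)\le2\ln4+\frac{4\kappa(H+\ln(1/\delta))}{n-2}+\frac{m^2}n.$$
Since $\mathbb E_{q_X}|w|^2\le n$, Lemma 4 applies. The theorem follows from $4\ln4+5.1\le11$ and $96/(n-2)\le100/n$. ∎

## Supplemental Material D: Auxiliary lemmas

**Lemma 4.** *Let $p=\mathcal N(0,I_n)$ with $n\ge100$, and let $\mathbb E_q|w|^2\le2n$. If $J(\phi;q)$ is finite and $|\phi-\phi'|\le V$, then $J(\phi'/2;q)$ is finite and*
$$J(\phi;q)\le2J(\phi'/2;q)+5.1.$$

*Proof.* We have $\mathbb E_q|\phi-\phi'|\le\mathbb E_qV\le3$. By Cauchy–Schwarz,
$$2\ln\mathbb E_pe^{\phi'/2}\le\ln\mathbb E_pe^\phi+\ln\mathbb E_pe^V.$$
Finally, $\ln\mathbb E_pe^V=1-\frac n2\ln(1-2/n)\le2.1$. ∎

**Lemma 5.** *Let $n\ge3$. Let $\mu$ be the law of $m$ independent vectors that are either all uniform on the unit sphere or all $\mathcal N(0,I_n/n)$. Let $R_X(w)>0$ be jointly measurable, and suppose $\bar p=(\mathbb E_{X\sim\mu}R_X)\,p$ is a probability measure. Suppose that distributions $q_X$, equivalent to $p$, satisfy*
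$$\mathbb E_{q_X}\ln\frac{dq_X/dp}{R_{X'}}\le\kappa|X-X'|^2+\kappa_0$$
*for all $X$ in a set $G$ and all $X'\in\operatorname{supp}\mu$, where $\kappa,\kappa_0\ge0$.*

*Fix at most $e^{TH}$ tuples $\psi$ with $\mathbb E_{\bar p}e^{\psi_t}<\infty$ for all $t$. With probability at least $1-\delta$ over $(X_1,\dots,X_T)\sim\mu^{\otimes T}$, all of them satisfy*
$$\frac1T\sum_{t:X_t\in G}\Big(\mathbb E_{q_{X_t}}\psi_t-\ln\mathbb E_{\bar p}e^{\psi_t}\Big)\le\kappa_0+\ln4+\kappa U,$$
*where*
$$U=\min\Big\{\frac{2(H+\ln(1/\delta))}{n-2},\ \operatorname{diam}(\operatorname{supp}\mu)^2\Big\}.$$

*Proof.* Write $\mathbf X=(X_1,\dots,X_T)$. We use the following concentration inequality: if $\mu^{\otimes T}(\mathcal B)\ge1/2$, then
$$\Pr[\operatorname{dist}(\mathbf X,\mathcal B)\ge u]\le e^{-(n-2)u^2/2}.\tag{7}$$
For Gaussian vectors, this follows from Gaussian isoperimetry. For spheres, it is the Lévy–Gromov concentration inequality, since a product of unit spheres in $\mathbb R^n$ has Ricci curvature $n-2$ and geodesic distance dominates Euclidean distance. Both are in [23, Section 2.1].

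Add constants so that $\mathbb E_{\bar p}e^{\psi_t}=1$. Then $M_t(X')=\mathbb E_p[R_{X'}e^{\psi_t}]$ has mean one under $\mu$. By independence and Markov's inequality, the set
$$\mathcal B_\psi=\Big\{\mathbf X':\prod_{t=1}^T(1+M_t(X'_t))\le2^{T+1}\Big\}$$
has measure at least $1/2$. Apply (7) and a union bound over the tuples. With probability at least $1-\delta$, every $\psi$ has some $\mathbf X'\in\mathcal B_\psi$ with $|\mathbf X-\mathbf X'|^2\le TU$.

For $X_t\in G$, Jensen's inequality gives
$$\mathbb E_{q_{X_t}}\psi_t\le\ln M_t(X'_t)+\mathbb E_{q_{X_t}}\ln\frac{dq_{X_t}/dp}{R_{X'_t}}\le\ln(1+M_t(X_t'))+\kappa|X_t-X_t'|^2+\kappa_0.$$
The last expression is non-negative for every $t$. Its sum over all tasks is at most $(T+1)\ln2+\kappa TU+\kappa_0T$. Dividing by $T$ completes the proof. ∎

**Lemma 6.** *For $n\ge3$ and $0\le s\le n/2-1$, we have $0\le\Omega(s)\le e^{-s^2/(2n)}$.*

*Proof.* The function $\Omega$ is the normalised Bessel function of order $\nu=n/2-1$. It has the product expansion $\Omega(s)=\prod_k(1-s^2/j_k^2)$, where all the positive zeros $j_k$ exceed $\nu$ [24, Chapter XV]. Comparing the coefficients of $s^2$ gives $\sum_kj_k^{-2}=1/(2n)$. For $s\le\nu$, each factor lies between $0$ and $e^{-s^2/j_k^2}$. ∎

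**Lemma 7.** *Let $\beta(a)=-\mathbb E[l(g)\sin(ag)]$ and $u_0=-\ln(e-1)$. For the clipped cross-entropy, $\beta(a)\ge1/(5a^2)$ for all sufficiently large $a$ in the arithmetic progression defined by $\sin(au_0)=-1$. For the zero-one loss, $\beta(a)\ge1/(3a)$ for all sufficiently large $a$.*

*Proof.* Let $f$ be the standard normal density. For the clipped cross-entropy, $lf$ is continuous, is smooth away from $u_0$, and has an integrable piecewise second derivative. Its first derivative jumps at $u_0$ by $-(1-1/e)f(u_0)$. Two integrations by parts and the Riemann–Lebesgue lemma give
$$a^2\beta(a)=-(1-1/e)f(u_0)\sin(au_0)+o(1),$$
and $(1-1/e)f(u_0)>0.21$.

For the zero-one loss, $\beta(a)=\int_0^\infty f(u)\sin(au)\,du$. One integration by parts gives $a\beta(a)=f(0)+o(1)$, and $f(0)>1/3$. ∎
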